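\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Q}{\mathcal Q}
\newcommand{\E}{\mathcal E}
\renewcommand{\S}{\mathcal S}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\epl}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ex}{\operatorname{\mathbb E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\|#1\right\|}

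\title{Balanced sampling for subgaussian latent variables \\ of arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We study the estimation of the mean of an expensive model from $N$ evaluations, given an encoder that maps its $d$ inputs to $k$ latent variables. Stratifying the latent space works well for $k=1$, but a grid of strata grows exponentially with $k$. We replace the strata by a coupling of the sample points, and obtain unbiased equal-weight estimators whose variance bounds depend on neither $d$ nor $k$. For Gaussian inputs and a Lipschitz encoder, an explicit algorithm integrates every linear combination of the latent variables with variance $\mathcal O(N^{-2})$. It integrates every square-integrable model with at most $1+\epl$ times the Monte Carlo variance, for any fixed $\epl>0$. For an arbitrary input distribution and any measurable encoder with subgaussian output, we prove that a coupling exists with the rate $N^{-2+o(1)}$ and the factor $1+o(1)$. No algorithm improves the exponent $2$ uniformly in the dimension. Methods that select their points from a pool of independent draws cannot in general beat the Monte Carlo rate unless the pool is exponentially large in $d/N$.
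\end{abstract}

\section{Introduction}

The inputs of a computer simulation are rarely known exactly, and a basic task of uncertainty quantification is to average its prediction over them. Let $\Q\colon\R^d\to\R$ be the model, let $X\sim\mu$ be its input, and let
\begin{equation}
q=\Ex^\mu[\Q(X)].
\end{equation}
We call $(X_1,\dots,X_N)$ an \emph{$N$-sample from $\mu$} if each $X_n$ has distribution $\mu$. The points may be dependent. Any such sample gives an unbiased estimator
\begin{equation}\label{eq:estimator}
\widehat q=\frac1N\sum_{n=1}^N\Q(X_n).
\end{equation}
Independent points give the variance $\sigma(\Q)^2/N$, where $\sigma(f)^2=\Var^\mu[f(X)]$. When the model is expensive, it pays to look for a better joint law.

Geraci, Schiavazzi and Zanoni \cite{GSZ} made stratified sampling usable for large $d$. They train a scalar encoder $\E$ with the neural active manifold method (NeurAM), and take as strata the preimages of its quantile intervals. They leave open the passage to an encoder $\E\colon\R^d\to\R^k$ with $k>1$ \cite[Section 5]{GSZ}. Two of the obstacles they identify are that no effective stratification of such a latent space is apparent, and that a further network would be needed to make the latent distribution uniform. The curse of dimensionality also returns, since halving each latent coordinate already creates $2^k$ strata.

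To see what should replace the strata, recall what they achieve. With proportional allocation, the variance is $N^{-1}$ times the residual variance of the regression of $\Q$ on the indicators of the strata. We ask for one $N$-sample that has this effect for all the latent variables, up to a ridge penalty:
\begin{equation}\label{eq:goal}
\Var[\widehat q\,]\le\frac{1+\epl}N\,\sigma(\Q-\theta\cdot\E)^2+\Big(1+\frac1\epl\Big)\frac{L^2|\theta|^2}{N^2}
\qquad\text{for all }\Q\in L^2(\mu),\ \theta\in\R^k.
\end{equation}
The sample may depend on $\E$ and $\epl$, but not on $\Q$ or $\theta$. For instance, $\E$ could be the whole last hidden layer of a network, and then \eqref{eq:goal} competes with every output layer. The question is which quantity can play the role of $L$.

Latin hypercube sampling \cite{MBC} asymptotically removes additive effects, at a worst-case cost of a factor $N/(N-1)$ \cite{Ste,Owe}. It relies on independent coordinates that can be set separately, which latent variables are not. Regression control variates accept general features, but their number must be small compared with $N$ \cite{PS}. The closest methods are those of balanced sampling and discrepancy theory, such as the cube method \cite{DT}, kernel thinning \cite{DM}, and the Gram--Schmidt walk \cite{BDGL}. For the last of these, Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} proved a bound of the form \eqref{eq:goal} in two-arm experiments. More recently, Cytrynbaum \cite{Cyt} has applied the walk to kernel features in high dimensions, and Ercan \cite{Erc} has built equal-weight rules with exact marginals from vector balancing.

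In the bound of \cite{HSSZ}, the constant $L$ is the largest Euclidean \emph{length} of a feature vector. For $k$ features of unit size this is $\sqrt k$, so the guarantee improves on Monte Carlo only when $N\gg k$. We show that the length can be replaced by the Lipschitz or subgaussian constant of the encoder. These measure its size in a \emph{single direction}, and need not grow with $k$.

We prove the following results.
\begin{itemize}[leftmargin=*]
\item For standard Gaussian inputs and any $L$-Lipschitz encoder, \eqref{eq:goal} holds for all $d$, $k$, $N$ and $\epl$. A polynomial-time algorithm achieves the same orders using only Jacobians of the encoder (Theorem~\ref{thm:gauss}). The bound extends to smooth nonlinear surrogates on the latent space (Corollary~\ref{cor:nonlinear}).
\item For any input distribution and any measurable encoder with $L$-subgaussian output, there is an $N$-sample with root mean squared error at most $(1+o(1))N^{-1/2}\sigma(\Q-\theta\cdot\E)+N^{-1+o(1)}L|\theta|$. The $o(1)$ terms depend only on $N$ (Theorem~\ref{thm:general}). This is an existence result. It extends to Lipschitz encoders when $\mu$ has a smooth positive density and satisfies a Poincar\'e inequality (Corollary~\ref{cor:poincare}).
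\item As a bound uniform in $d$ and $k$, the order $L^2|\theta|^2/N^2$ cannot be improved, even by adaptive, nonlinear or biased methods (Proposition~\ref{pro:lower}). No method that evaluates the model only on a pool of $K$ independent draws reaches this order when $d\gg N\log K$ (Proposition~\ref{pro:pool}).
\end{itemize}

\paragraph{Outline} Section~\ref{sec:gauss} presents the algorithm for Gaussian inputs and bounds its variance. Section~\ref{sec:general} treats arbitrary input distributions. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Balanced sampling}\label{sec:gauss}

In this section $\mu=\N(0,I_d)$, and $\E\colon\R^d\to\R^k$ is $L$-Lipschitz for the Euclidean norms, with $L>0$. Inputs of the form $\mathcal G(X)$, as in \cite[Section 4.3]{GSZ}, are covered whenever the encoder composed with $\mathcal G$ is Lipschitz. This includes Lipschitz encoders of uniform inputs on a cube. We write $P_sf(x)=\Ex[f(x+\sqrt sZ)]$ with $Z\sim\N(0,I_d)$, and $\norm\cdot$ for the operator norm.

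We build each point as the end of a Gaussian random walk. Over one short step the encoder acts almost linearly, so the steps of the $N$ walks can be correlated to make their effects on the latent variables cancel. Each point thus supplies $d$ degrees of freedom, whereas accepting or rejecting a candidate supplies a single bit.

Correlating the noise of parallel diffusions while preserving their marginals is an idea of N\"usken and Pavliotis \cite{NP}; see also \cite{Far}. What we need is a choice of correlations that gives a dimension-free bound and does little harm to any other integrand.

\subsection{Encoder-based coupling}

The next lemma makes this choice. It is a matrix version of the vector relaxations of the Koml\'os problem in \cite{Nik,CGRT}, combined with the augmented covariates of \cite{HSSZ}.

\begin{lemma}\label{lem:matrix}
Let $A_1,\dots,A_N\in\R^{k\times d}$ satisfy $\norm{A_n}\le L$, and let $\epl>0$. There is a positive semidefinite matrix $C\in\R^{Nd\times Nd}$ with diagonal blocks $C_{nn}=I_d$ such that
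\begin{equation}\label{eq:matrix}
v^\top Cv\le(1+\epl)\sum_{n=1}^N|v_n-A_n^\top\theta|^2+\Big(1+\frac1\epl\Big)L^2|\theta|^2
\end{equation}
for all $v=(v_1,\dots,v_N)\in\R^{Nd}$ and $\theta\in\R^k$. In particular, $C\le(1+\epl)I$.
\end{lemma}
\begin{proof}
Let $\iota_n$ embed $\R^d$ as the $n$th block of $\R^{Nd}$, and define $J_n\colon\R^d\to\R^{Nd+k}$ by
\[
J_nw=\Big(\frac{\iota_nw}{\sqrt{1+\epl}},\ \frac{A_nw}{L\sqrt{1+1/\epl}}\Big).
\]
Then $\norm{J_n}\le1$. We construct isometries $U_n\colon\R^d\to\R^{Nd+k}$ such that $M_n=\sum_{j\le n}U_jJ_j^\top$ has norm at most one, starting from $M_0=0$.

Take polar decompositions $M_{n-1}=O|M_{n-1}|$ and $J_n=V|J_n|$, where $O$ is orthogonal and $V$ is an isometry. With $U_n=-OV$ we have
\[
M_n=O\big(|M_{n-1}|-V|J_n|V^\top\big).
\]
Both matrices in the parentheses are symmetric and lie between $0$ and $I$, so $\norm{M_n}\le1$.

Set $C_{nj}=U_n^\top U_j$. Given $v$ and $\theta$, the vector
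\[
y=\big(\sqrt{1+\epl}\,(v_n-A_n^\top\theta)_{n\le N},\ L\sqrt{1+1/\epl}\;\theta\big)
\]
satisfies $J_n^\top y=v_n$ for every $n$. Hence $v^\top Cv=|\sum_nU_nv_n|^2=|M_Ny|^2\le|y|^2$, which is \eqref{eq:matrix}.
\end{proof}

We fix a Borel choice of the polar factors, so that $C$ is a Borel function of the $A_n$. Algorithm~\ref{alg:main} applies the lemma to averaged Jacobians of the encoder. The Jacobian $D\E$ exists almost everywhere by Rademacher's theorem.

\begin{algorithm}
\caption{Balanced Monte Carlo estimator}\label{alg:main}
\textbf{Input:} Model $\Q$, encoder $\E$ with Lipschitz bound $L$, budget $N$, parameter $\epl$, integers $T,K\ge1$

\textbf{Output:} Estimator $\widehat q$
\begin{enumerate}[label=\arabic*:,leftmargin=*,rightmargin=1cm]
\item Set $B_{n,0}=0$ for $n=1,\dots,N$, and repeat steps 2--4 for $l=0,\dots,T-1$
\item For each $n$, set $A_n=K^{-1}\sum_{j=1}^KD\E(B_{n,l}+\sqrt{1-l/T}\,Z_{n,j})$, with new independent standard Gaussian vectors $Z_{n,j}$
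\item Compute the matrix $C$ of Lemma~\ref{lem:matrix}
\item Draw $(\xi_{1,l},\dots,\xi_{N,l})\sim\N(0,C)$ and set $B_{n,l+1}=B_{n,l}+\xi_{n,l}/\sqrt T$
\item Set $X_n=B_{n,T}$ and return $\widehat q$ from equation \eqref{eq:estimator}
\end{enumerate}
\end{algorithm}

\subsection{Analysis of the variance}

We use an inequality of Chen, Dafnis and Paouris \cite[Theorem 1]{CDP}. Suppose that $\xi_1,\dots,\xi_N$ are jointly Gaussian, that each is standard, and that their joint covariance is at most $\alpha I$. Then, for nonnegative measurable functions $F_n$,
\begin{equation}\label{eq:holder}
\Ex\prod_nF_n(\xi_n)\le\prod_n\big(\Ex[F_n(\xi_n)^\alpha]\big)^{1/\alpha}.
\end{equation}
Taking $F_n=e^{sh_n}$ with $h_n$ bounded, and comparing the terms of order $s^2$, gives
\begin{equation}\label{eq:varholder}
\Var\Big[\sum_nh_n(\xi_n)\Big]\le\alpha\sum_n\Var[h_n(\xi_n)].
\end{equation}
This extends to square-integrable $h_n$ by density.

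We also need to pass to limits of samples.

\begin{lemma}\label{lem:compact}
The laws of the $N$-samples from $\mu$ form a weakly compact set. For every $\Q\in L^2(\mu)$, the variance of $\widehat q$ is continuous on this set.
\end{lemma}
\begin{proof}
The set is tight and closed because the marginals are fixed. Continuity is clear when $\Q$ is bounded and continuous. Such functions are dense in $L^2(\mu)$. Replacing $\Q$ by $\Q'$ changes the standard deviation of $\widehat q$ by at most $\sigma(\Q-\Q')$, for every sample, so continuity follows in general.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $\mu=\N(0,I_d)$, let $\E\colon\R^d\to\R^k$ be $L$-Lipschitz, and let $N\ge1$ and $\epl>0$. Algorithm~\ref{alg:main} produces an $N$-sample from $\mu$ such that, for all $\Q\in L^2(\mu)$ and $\theta\in\R^k$,
\begin{equation}\label{eq:finite}
\Var[\widehat q\,]\le\frac{1+\epl}N\Big(\sigma(\Q-\theta\cdot\E)+L|\theta|\sqrt{\tfrac1T+\tfrac1K}\Big)^2+\Big(1+\frac1\epl\Big)\frac{L^2|\theta|^2}{N^2}.
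\end{equation}
Moreover, there is an $N$-sample from $\mu$ that satisfies \eqref{eq:goal}.
\end{theorem}
\begin{proof}
Let $\mathcal F_l$ be generated by everything drawn before step 4 of iteration $l$. Since $C_{nn}=I_d$, each $\xi_{n,l}$ is standard Gaussian and independent of $\mathcal F_l$. Therefore $X_n\sim\mu$, and $P_{1-l/T}f(B_{n,l})$ is an $(\mathcal F_l)$-martingale for every $f\in L^2(\mu)$.

\emph{One walk.} Write the increments of this martingale as
\begin{equation}\label{eq:increment}
T^{-1/2}\,\nabla P_{1-l/T}f(B_{n,l})\cdot\xi_{n,l}+r^f_l(B_{n,l},\xi_{n,l}).
\end{equation}
By Gaussian integration by parts, $r_l^f(x,\cdot)$ is orthogonal to the affine functions. Let $\Lambda f$ and $Rf$ be the sums over $l$ of the first and second terms of \eqref{eq:increment}, for one walk. Both are linear in $f$, and
\[
\sigma(f)^2=\norm{\Lambda f}_{L^2}^2+\norm{Rf}_{L^2}^2,\qquad
\norm{\Lambda f}_{L^2}^2=\frac1T\sum_{l<T}e_f(l/T),
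\]
where $e_f(t)=\Ex|\nabla P_{1-t}f(\sqrt tZ)|^2$.

Let $g=\theta\cdot\E$. It\^o's isometry gives $\sigma(g)^2=\int_0^1e_g(t)\dd t$. Along a Brownian motion, $\nabla P_{1-t}g$ is a martingale bounded by $L|\theta|$. So $e_g$ is nondecreasing and at most $L^2|\theta|^2$. Comparing its integral with its left Riemann sum gives
\begin{equation}\label{eq:remainder}
\norm{Rg}_{L^2}^2\le L^2|\theta|^2/T.
\end{equation}

\emph{All walks.} Sum \eqref{eq:increment} over $n$ with $f=\Q$, and condition on $\mathcal F_l$. The conditional mean of $\xi_{j,l}$ given $\xi_{n,l}$ is $C_{jn}\xi_{n,l}$. Hence every linear term is uncorrelated with every remainder. We bound the variance of the linear terms by \eqref{eq:matrix}, with $v_n=\nabla P_{1-l/T}\Q(B_{n,l})$. We bound the variance of the remainders by \eqref{eq:varholder}, with $\alpha=1+\epl$.

Given $B_{n,l}$, the vector $A_n^\top\theta$ is the average of $K$ independent vectors of length at most $L|\theta|$ and mean $\nabla P_{1-l/T}g(B_{n,l})$. Thus
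\[
\Ex|v_n-A_n^\top\theta|^2\le e_{\Q-g}(l/T)+L^2|\theta|^2/K.
\]
Adding the variances of the martingale increments, we obtain
\[
N^2\Var[\widehat q\,]\le(1+\epl)N\Big(\norm{\Lambda(\Q-g)}_{L^2}^2+\norm{R\Q}_{L^2}^2+\frac{L^2|\theta|^2}K\Big)+\Big(1+\frac1\epl\Big)L^2|\theta|^2.
\]
The sum of three terms is the squared norm of
\[
\big(\Lambda(\Q-g),\,R(\Q-g),\,0\big)+\big(0,\,Rg,\,L|\theta|/\sqrt K\big).
\]
The triangle inequality and \eqref{eq:remainder} now give \eqref{eq:finite}.

Finally, the law of the sample depends on neither $\Q$ nor $\theta$. By Lemma~\ref{lem:compact}, a weak limit point as $T=K\to\infty$ satisfies \eqref{eq:goal}.
\end{proof}

\begin{remark}
The choice $T=K=N$ already gives
\[
\sqrt{\Var[\widehat q\,]}\le\sqrt{\frac{1+\epl}N}\,\sigma(\Q-\theta\cdot\E)+\Big(\sqrt{2+2\epl}+\sqrt{1+1/\epl}\Big)\frac{L|\theta|}N.
\]
It uses $N$ model evaluations, $N^3$ Jacobians of the encoder, and $\mathcal O(N^2)$ operations on matrices of order $Nd+k$. The distribution of $\E(X)$ is never estimated or transformed, and the estimator is exactly unbiased for all $T$ and $K$.
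\end{remark}

\begin{remark}
Even a poor encoder does little harm to the tails. By \eqref{eq:holder}, the process $\prod_n[P_{1-l/T}(F^{1+\epl})(B_{n,l})]^{1/(1+\epl)}$ is a supermartingale for every nonnegative $F\in L^{1+\epl}(\mu)$. Taking $F=e^{s\Q}$ shows that the Chernoff bounds for independent sampling remain valid, with $N$ replaced by $N/(1+\epl)$.
\end{remark}

\subsection{Nonlinear surrogates on the latent space}

NeurAM approximates $\Q$ by $\S\circ\E$ with a nonlinear surrogate $\S$. Since $k$ is unrestricted in Theorem~\ref{thm:gauss}, such surrogates can be included by enlarging the encoder.

Let $\mathcal U$ be a family of subsets of $\{1,\dots,k\}$ such that each index lies in at most $\kappa$ of them. For $u\in\mathcal U$, let $\E_u$ denote the corresponding latent coordinates. Let $\mathcal H_u$ be a reproducing kernel Hilbert space on $\R^u$ whose unit ball consists of $1$-Lipschitz functions. The kernel $e^{-|z-z'|^2/2}$ gives one example.

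\begin{corollary}\label{cor:nonlinear}
Under the assumptions of Theorem~\ref{thm:gauss}, there is an $N$-sample from $\mu$ such that, for all $\Q\in L^2(\mu)$ and all $\S_u\in\mathcal H_u$,
\[
\Var[\widehat q\,]\le\frac{1+\epl}N\,\sigma\Big(\Q-\sum_{u\in\mathcal U}\S_u\circ\E_u\Big)^2+\Big(1+\frac1\epl\Big)\frac{\kappa L^2}{N^2}\sum_{u\in\mathcal U}\norm{\S_u}_{\mathcal H_u}^2.
\]
\end{corollary}
\begin{proof}
Let $\psi_u(z)\in\mathcal H_u$ represent evaluation at $z$. By assumption, $\psi_u$ is $1$-Lipschitz. Therefore $(\psi_u\circ\E_u)_{u\in\mathcal U}$ is a $\sqrt\kappa L$-Lipschitz map into the separable Hilbert space $\bigoplus_u\mathcal H_u$. Apply \eqref{eq:goal} to its first $j$ coordinates in an orthonormal basis, with $\theta$ the first $j$ coordinates of $(\S_u)_u$. As $j\to\infty$, the truncated surrogates converge in $L^2(\mu)$ by dominated convergence, and Lemma~\ref{lem:compact} gives the result.
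\end{proof}

\begin{example}
Taking the single set $u=\{1,\dots,k\}$ gives $\kappa=1$. The first term is then controlled by the surrogate error in the NeurAM loss, and $k$ enters only through $L$ and the norm of the surrogate. Taking all pairs gives $\kappa=k-1$, which covers every pairwise interaction of the latent variables, however dependent they are. With the Gaussian kernel, the squared length of the same feature vector is $k(k-1)/2$.
\end{example}

\section{Extension to arbitrary input distributions}\label{sec:general}

We now drop all assumptions on $\mu$ and all regularity of the encoder, which may for instance be discontinuous or take finitely many values. We require only that its output be \emph{$L$-subgaussian}, meaning that
\begin{equation}\label{eq:subgaussian}
\mathbb P\big(|\theta\cdot(\E(X)-\Ex\E(X))|>Lt\big)\le2e^{-t^2/2}\qquad\text{for all }|\theta|=1,\ t\ge0.
\end{equation}

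\begin{theorem}\label{thm:general}
There is an absolute constant $C$ with the following property. Let $\mu$ be any probability measure on $\R^d$, and let $\E\colon\R^d\to\R^k$ be measurable and satisfy \eqref{eq:subgaussian}. For every $N$ there is an $N$-sample from $\mu$ such that, for all $\Q\in L^2(\mu)$ and $\theta\in\R^k$,
\begin{equation}\label{eq:general}
\sqrt{\Var[\widehat q\,]}\le\big(1+Ce^{-\sqrt{\log N}}\big)\frac{\sigma(\Q-\theta\cdot\E)}{\sqrt N}+Ce^{12\sqrt{\log N}}\,\frac{L|\theta|}N.
\end{equation}
\end{theorem}

There is no longer a Jacobian to steer by. We prove instead that a sum of independent latent vectors is close to a Gaussian vector in every direction, with no dependence on $k$. Apart from a small remainder, the error is again subgaussian. It can therefore be cancelled by a few smaller blocks of points, whose errors are cancelled in turn.

\subsection{Gaussian domination}

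For a random vector $Y$ in $\R^k$ and a positive semidefinite matrix $\Gamma$, write $Y\preceq\Gamma$ if $\Ex h(Y)\le\Ex h(G)$ for all convex $h$, where $G\sim\N(0,\Gamma)$. We also use the norm
\[
\norm Y_*=\sup_{|\theta|=1}\big(\Ex[(\theta\cdot Y)^2]\big)^{1/2}.
\]
Van Handel \cite[Theorem 1.1]{vH} proved that \eqref{eq:subgaussian} implies
\begin{equation}\label{eq:vH}
\E(X)-\Ex\E(X)\preceq c^2L^2I,
\end{equation}
with an absolute constant $c$. We use \eqref{eq:subgaussian} only through \eqref{eq:vH}.

Throughout, we enlarge the probability space when needed, by gluing couplings along a common marginal. We use four standard facts.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $Y\preceq\Gamma$, then $Y$ is centered, $\Cov Y\le\Gamma$, and $Y\preceq\Gamma'$ for all $\Gamma'\ge\Gamma$. Every conditional expectation of $Y$ is also $\preceq\Gamma$.
\item If $Y_j\preceq a_j^2\Gamma$ with $a_j>0$, then $\sum_jY_j\preceq(\sum_ja_j)^2\Gamma$, by convexity. If $Y_j\preceq\Gamma_j$ are independent, then $\sum_jY_j\preceq\sum_j\Gamma_j$.
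\item If $Y\preceq\Gamma_1+\Gamma_2$, then $Y=Y_1+Y_2$ with $Y_j\preceq\Gamma_j$. Indeed, Strassen's theorem \cite{Str} gives $Y=\Ex[G_1+G_2\mid Y]$ with independent $G_j\sim\N(0,\Gamma_j)$.
\item Let $M$ be the final value of a martingale started at zero, which is either continuous or has conditionally Gaussian increments. Suppose its predictable covariation satisfies $\langle M\rangle\le\Gamma$. Then $M+(\Gamma-\langle M\rangle)^{1/2}Z\sim\N(0,\Gamma)$ for an independent standard Gaussian $Z$, and so $M\preceq\Gamma$. This follows from $\Ex\exp(i\theta\cdot M+\frac12\theta^\top\langle M\rangle\theta)=1$.
\end{enumerate}

The next lemma extracts $Y$ from a Gaussian vector and then restores the Gaussian distribution by adding noise. The idea of its proof, a maximum entropy coupling followed by Caffarelli's theorem, comes from the work of Hua, Song and Tudose \cite{HST} on Talagrand's convexity problem, which builds on \cite{Son}. They obtain the last assertion with three Gaussian vectors. We give the proof because we need the additional structure.

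\begin{lemma}\label{lem:restore}
Let $Y\preceq I$. There are $G\sim\N(0,I)$ and a random matrix $\Delta$ with $0\le\Delta\le I$ and $\Ex\Delta=\Cov Y$ that have the following property. If $Z\sim\N(0,I)$ is independent of $(Y,G,\Delta)$, then
\[
G'=G-Y+\Delta^{1/2}Z
\]
is standard Gaussian and independent of $Y$. Moreover, every $Y\preceq\Gamma$ is a sum of four vectors, each with distribution $\N(0,\Gamma)$.
\end{lemma}
\begin{proof}
Suppose first that $Y$ takes finitely many values $y_j$, with probabilities $p_j>0$, and that $Y\preceq\beta^2I$ for some $0<\beta<1$. For affine functions $a_j\colon\R^k\to\R$, put
\[
\Psi(a)=\Ex\log\sum_jp_je^{a_j(G)}-\sum_jp_ja_j(y_j).
\]
Adding the same affine function to every $a_j$ leaves $\Psi$ unchanged, so we may impose $\sum_jp_ja_j=0$. Then $h=\max_ja_j$ is convex and nonnegative, and $\Ex h(G)>0$ unless $a=0$. Since $\sum_jp_ja_j(0)=0$,
\[
\sum_jp_ja_j(y_j)=\beta\sum_jp_ja_j(y_j/\beta)\le\beta\Ex h(Y/\beta)\le\beta\Ex h(G).
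\]
Thus $\Psi(a)\ge(1-\beta)\Ex h(G)+\log\min_jp_j$. By homogeneity of $h$ in $a$, the function $\Psi$ is coercive and has a minimizer.

At the minimizer, set $\ell_j=p_je^{a_j}/\sum_ip_ie^{a_i}$. The first-order conditions are $\Ex\ell_j(G)=p_j$ and $\Ex[G\ell_j(G)]=p_jy_j$. So $\mathbb P(Y=y_j\mid G)=\ell_j(G)$ defines a coupling with $\Ex[G\mid Y]=Y$.

Each $\ell_j$ is log-concave. Caffarelli's theorem \cite{Caf} states that a probability measure with a log-concave density relative to $\N(0,I)$ is the image of $\N(0,I)$ under a $1$-Lipschitz map. Given $Y$, we can therefore write $G-Y$ as a centered $1$-Lipschitz function of a Brownian motion at time one. Its martingale representation $M$ has $\langle M\rangle\le I$. Put $\Delta=I-\langle M\rangle$. Then $\Ex\Delta=I-\Cov(G-Y)=\Cov Y$, and fact (d), applied conditionally on $Y$, gives the claim about $G'$.

A general $Y\preceq I$ is the $L^2$ limit of $(1-1/j)\Ex[Y\mid\mathcal P_j]$ for suitable finite partitions $\mathcal P_j$. The laws of the corresponding triples $(Y,G,\Delta)$ are tight, and all the stated properties pass to a weak limit.

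Finally, $Y=G-G'+\Delta^{1/2}Z$. The last term is the sum of the two standard Gaussian vectors $\frac12\Delta^{1/2}Z\pm(I-\Delta/4)^{1/2}Z'$, where $Z'$ is another independent standard Gaussian vector. For general $\Gamma$, change variables linearly on the range of $\Gamma$.
\end{proof}

\subsection{A dimension-free Gaussian approximation}

Bounds on the norm of a random matrix generally involve its dimension. We avoid this by bounding the norm of its moments, with a partition argument in the spirit of \cite{Buc}.

\begin{lemma}\label{lem:moment}
Let $\tau\ge1$, and let $H_1,\dots,H_b$ be independent centered symmetric random matrices with $\norm{H_j}\le1/\tau$ and $\Ex H_j^2\le I/(b\tau)$. For every even $p\ge2$,
\[
\Ex\Big[\Big(\sum_jH_j\Big)^p\Big]\le(p/\sqrt\tau)^p\,I.
\]
\end{lemma}
\begin{proof}
Expand the power. The term $\Ex[H_{j_1}\cdots H_{j_p}]$ vanishes if some index occurs only once. Otherwise it has $s\le p/2$ distinct indices. Apply its factors to a unit vector from right to left, and integrate out each $H_j$ immediately after its last use. We track the $L^2$ norm of the resulting random vector.

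At its first use, $H_j$ acts on a vector independent of it, and multiplies the norm by at most $(b\tau)^{-1/2}$. Its last use, followed by integration, is the adjoint of such an operation and obeys the same bound. Each other use contributes a factor of at most $1/\tau$. So the term has norm at most $(b\tau)^{-s}\tau^{-(p-2s)}\le b^{-s}\tau^{-p/2}$.

A partition of $\{1,\dots,p\}$ into $s$ classes accounts for at most $b^s$ terms, and there are at most $p^p$ partitions.
\end{proof}

The next lemma is the main step. Iterating Lemma~\ref{lem:restore} gives a chain with Gaussian states that emits \emph{independent} copies of $Y$. Their sum is a martingale plus a boundary term, and the Gaussian bound on this term does not grow with the length of the chain. Walks that preserve a Gaussian distribution were used for vector balancing in \cite{LSS}. Our comparison of the martingale with a Gaussian vector follows the idea of \cite{EMZ}.

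\begin{lemma}\label{lem:step}
Let $Y\preceq\Gamma$ with $\Gamma$ positive definite, and put $\Sigma=\Cov Y$. Let $a,b\ge1$ be integers, let $\tau\ge1$, and let $p\ge2$ be even. Set
\[
\Gamma_*=4p^2a\,(b\Sigma/\tau+\tau\Gamma).
\]
The sum of $ab$ independent copies of $Y$ can be written as
\[
V+U+e+\sum_{j=1}^bR_j,
\]
where $V\sim\N(0,ab\Sigma)$, $U\preceq9\Gamma_*$, and $e$ is centered with $\Cov e\le2^{-p}\Gamma_*$. The vectors $R_j$ are independent and identically distributed, with $R_j\preceq4\Gamma$ and $\Cov R_j\le4a\Sigma$.
\end{lemma}
\begin{proof}
By a linear change of variables, assume $\Gamma=I$.

\emph{One chain.} Start from $G_0\sim\N(0,I)$. For $t=1,\dots,a$, draw $(Y_t,\Delta_t)$ from the conditional law of $(Y,\Delta)$ given $G=G_{t-1}$ in Lemma~\ref{lem:restore}. Then draw a new standard Gaussian vector $Z_t$, and set
\[
G_t=G_{t-1}-Y_t+\Delta_t^{1/2}Z_t.
\]
Each $G_t$ is standard Gaussian and independent of $Y_t$. The future of the chain depends on its past only through $G_t$. Hence $Y_t$ is independent of $(Y_{t+1},\dots,Y_a)$, and so $Y_1,\dots,Y_a$ are independent copies of $Y$. Telescoping gives
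\[
\sum_tY_t=R+\sum_t\Delta_t^{1/2}Z_t,\qquad R=G_0-G_a.
\]
Here $R\preceq4I$ by fact (b). Both sums have covariance $a\Sigma$, so $\Cov R\le4a\Sigma$.

\emph{Many chains.} Run $b$ independent chains, indexed by $j$. It remains to decompose $\sum_t\eta_t$, where $\eta_t=\sum_j\Delta_{t,j}^{1/2}Z_{t,j}$. Put
\[
A=b\Sigma+\tau I,\qquad\Xi_t=A^{-1/2}\sum_j(\Delta_{t,j}-\Sigma)A^{-1/2}.
\]
For fixed $t$, the matrices $A^{-1/2}\Delta_{t,j}A^{-1/2}$ are independent, lie between $0$ and $I/\tau$, and have mean at most $I/b$. Lemma~\ref{lem:moment} applies to their centered versions and gives
\begin{equation}\label{eq:Xi}
\Ex[\Xi_t^p]\le(\rho/2)^pI,\qquad\rho=2p/\sqrt\tau.
\end{equation}

Let $Z'_t$ be new standard Gaussian vectors. Condition on the past and on all the $\Delta_{t,j}$ at time $t$. Then $\eta_t+\sqrt\tau Z_t'$ is centered Gaussian with the positive definite covariance $A^{1/2}(I+\Xi_t)A^{1/2}$. Thus
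\[
\eta_t+\sqrt\tau Z'_t=A^{1/2}(I+\Xi_t)^{1/2}\zeta_t,
\]
where $\zeta_t$ is standard Gaussian and independent of the conditioning variables.

Split $\sqrt{1+x}-1=h_1(x)+h_2(x)$ into its restrictions to $|x|\le\rho$ and to $|x|>\rho$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$, we have $h_1^2\le\rho^2$ and $h_2(x)^2\le\rho^{2-p}x^p$. Then $\sum_t\eta_t=V+U+e$, where
\begin{align*}
V&=(b\Sigma)^{1/2}\sum_t\zeta_t,\qquad\qquad e=\sum_tA^{1/2}h_2(\Xi_t)\zeta_t,\\
U&=\big(A^{1/2}-(b\Sigma)^{1/2}\big)\sum_t\zeta_t-\sqrt\tau\sum_tZ_t'+\sum_tA^{1/2}h_1(\Xi_t)\zeta_t.
\end{align*}
The $\zeta_t$ are independent, so $V\sim\N(0,ab\Sigma)$. The first two terms of $U$ are Gaussian with covariance at most $a\tau I\le\Gamma_*$. The third is a martingale with covariation at most $a\rho^2A\le\Gamma_*$. Facts (b) and (d) give $U\preceq9\Gamma_*$. Finally, \eqref{eq:Xi} gives $\Cov e\le2^{-p}a\rho^2A\le2^{-p}\Gamma_*$.
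\end{proof}

We now fix the parameters
\[
m=\big\lceil e^{2\sqrt{\log N}}\big\rceil,\qquad p=2\lceil2\log_2N\rceil.
\]
Then $2^{-p}\le N^{-4}$. If $m^r\le N$, then $r\le\frac12\sqrt{\log N}$. Hence there is an absolute constant $N_0$ such that, for $N\ge N_0$,
\begin{equation}\label{eq:parameters}
8100\,p^4\,4^r\le m\le N\qquad\text{whenever }m^r\le N.
\end{equation}

\begin{proposition}\label{pro:clt}
Let $N\ge N_0$, and let $Y\preceq I$ have covariance $\Sigma$. For every integer $r\ge0$ with $n=m^r\le N$, the sum $W_n$ of $n$ independent copies of $Y$ can be written as
\[
W_n=V+U+e,\qquad V\sim\N(0,n\Sigma),\qquad U\preceq\frac nm\,\Sigma,\qquad\norm e_*\le2m^3.
\]
\end{proposition}
\begin{proof}
\emph{Step 1: domination at the scale of the covariance.} We first show that
\begin{equation}\label{eq:bernstein}
W_n=W'+e',\qquad W'\preceq81p^24^r(n\Sigma+mI),\qquad\norm{e'}_*\le1/N.
\end{equation}
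Apply Lemma~\ref{lem:step} with $a=m$ and $\tau=1$. Apply it again to the sum of the boundary terms $R_j$, and continue for $r$ rounds in all.

Round $l=0,\dots,r-1$ starts with $m^{r-l}$ independent and identically distributed vectors. Each is $\preceq4^lI$ and has covariance at most $(4m)^l\Sigma$. With $\Gamma_0=n\Sigma+mI$, this round therefore has $\Gamma_*\le4p^24^l\Gamma_0$. Its terms satisfy $V+U\preceq16\Gamma_*\le(8p2^l)^2\Gamma_0$. The single vector left after the last round is $\preceq4^r\Gamma_0$.

Let $W'$ be the sum of all these terms. Fact (b) gives $W'\preceq(9p2^r)^2\Gamma_0$. The remainders add up to a vector $e'$ with $\Cov e'\le4p^24^r2^{-p}\Gamma_0\le N^{-2}I$, by \eqref{eq:parameters}. This proves \eqref{eq:bernstein}.

\emph{Step 2: a single Gaussian vector.} If $r<6$, take $U=0$ and any $V\sim\N(0,n\Sigma)$. Then $\norm{W_n-V}_*\le2\sqrt n\le2m^3$.

If $r\ge6$, divide the summands into $m^6$ blocks of size $n'=n/m^6$. Apply \eqref{eq:bernstein} to each block independently. This gives independent and identically distributed pairs $(W_i',e_i')$ with
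\[
W_i'\preceq\Gamma:=81p^24^r(n'\Sigma+mI).
\]
Put $\Sigma'=\Cov W_1'$, so that $\Sigma'\le\Gamma$. Apply Lemma~\ref{lem:step} to the $W_i'$ with $a=\tau=m^2$ and $b=m^4$. Then $\Gamma_*\le8p^2m^4\Gamma$, and $\sum_jR_j\preceq4m^4\Gamma$ by independence. Combining the boundary terms with $U$, we obtain
\[
\sum_iW_i'=V'+U'+e'',\qquad V'\sim\N(0,m^6\Sigma'),\qquad U'\preceq100p^2m^4\Gamma\le\frac nm\Sigma+m^6I.
\]
The last inequality uses \eqref{eq:parameters}. The same estimate gives $\norm{e''}_*^2\le N^{-4}(N+m^6)\le1$.

By fact (c), $U'=U+U''$ with $U\preceq(n/m)\Sigma$ and $\norm{U''}_*\le m^3$. Choose $V$ so that $(V',V)$ is centered Gaussian with the same covariance as $m^3(W_1',W_1'+e_1')$. Then $V\sim\N(0,n\Sigma)$ and $\norm{V'-V}_*\le m^3/N$. Independence also gives $\norm{\sum_ie_i'}_*\le m^3/N$. Therefore
\[
\norm{W_n-V-U}_*\le m^3+2m^3/N+1\le2m^3.\qedhere
\]
\end{proof}

\subsection{Construction of the sample and analysis of the variance}

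\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $Y=(\E(X)-\Ex\E(X))/(cL)$ and $\Sigma=\Cov Y$, so that $Y\preceq I$ by \eqref{eq:vH}. For $N<N_0$, independent points satisfy \eqref{eq:general} if $C$ is large enough. Assume $N\ge N_0$.

It suffices to couple copies $Y_n$ of $Y$. The points $X_n$ are then drawn conditionally independently from the law of $X$ given $Y=Y_n$. A block of independent copies of $Y$ gives a block of independent points.

\emph{Step 1: cancelling the errors.} For $m^r\le N$, we construct a \emph{unit of order $r$}. For each $j=0,\dots,r$, it contains $4^j$ blocks of size $m^{r-j}$. The points within each block are independent. The sum of all the $Y_n$ in the unit equals $V+e$, where
\begin{equation}\label{eq:unit}
V\sim\N(0,m^r\Sigma),\qquad\norm e_*\le2m^3\sum_{j=0}^r4^j\le m^4.
\end{equation}
For $r=0$, take one point and any $V\sim\N(0,\Sigma)$.

For $r\ge1$, take a block of size $m^r$ and write its sum as $V+U+e_0$, using Proposition~\ref{pro:clt}. By Lemma~\ref{lem:restore}, $-U=V_1+V_2+V_3+V_4$ with $V_i\sim\N(0,m^{r-1}\Sigma)$. Attach four units of order $r-1$ whose Gaussian parts are $V_1,\dots,V_4$. These parts cancel $U$, and \eqref{eq:unit} follows by induction.

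The unit has $t_r=\sum_{j\le r}4^jm^{r-j}$ points. For $f\in L^2(\mu)$, apply the triangle inequality over the blocks. The standard deviation of $\sum f(X_n)$ over the unit is then at most
\begin{equation}\label{eq:unitvar}
\sigma(f)\sum_{j=0}^r4^jm^{(r-j)/2}\le\frac{\sqrt{t_r}\,\sigma(f)}{1-4/\sqrt m}.
\end{equation}

\emph{Step 2: cancelling the Gaussian parts.} Let $\xi_1,\dots,\xi_m$ be jointly Gaussian, each standard, with cross-covariances $-I/(m-1)$. Their sum is zero, and their joint covariance is at most $\frac m{m-1}I$. A \emph{group of order $r$} consists of $m$ units with Gaussian parts $(m^r\Sigma)^{1/2}\xi_i$, drawn conditionally independently given the $\xi_i$. By \eqref{eq:unit}, the sum of the $Y_n$ in a group has norm $\norm\cdot_*$ at most $m^5$.

Let $F_i$ be the sum of $f(X_n)$ over unit $i$. Conditional independence and \eqref{eq:varholder} give
\begin{equation}\label{eq:groupvar}
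\Var\Big[\sum_iF_i\Big]=\sum_i\Ex\Var[F_i\mid\xi_i]+\Var\Big[\sum_i\Ex[F_i\mid\xi_i]\Big]\le\frac m{m-1}\sum_i\Var[F_i].
\end{equation}

\emph{Step 3: filling the budget.} A group of order $r$ has $mt_r$ points, and $t_0=1$. Moreover, $t_{r+1}=m^{r+1}+4t_r\le(m+4)t_r$. Choosing the largest possible group at each stage, we divide the $N$ points into at most $m+4$ groups of each order and fewer than $m$ single points. By \eqref{eq:parameters}, there are at most $m^2$ parts in all. We draw them independently.

By Step 2, \eqref{eq:unitvar} and \eqref{eq:groupvar}, the resulting $N$-sample satisfies
\[
\Big\|\sum_{n=1}^NY_n\Big\|_*\le m^6,\qquad
\Var\Big[\sum_{n=1}^Nf(X_n)\Big]\le\frac m{m-1}\cdot\frac{N\sigma(f)^2}{(1-4/\sqrt m)^2}.
\]
Take $f=\Q-\theta\cdot\E$. The triangle inequality and the definition of $m$ give \eqref{eq:general}.
\end{proof}

For Lipschitz encoders, subgaussian tails are more than is needed.

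\begin{corollary}\label{cor:poincare}
Let $\mu$ have a smooth positive density on $\R^d$, and assume that $\sigma(f)^2\le C_P\Ex^\mu|\nabla f|^2$ for all locally Lipschitz $f$. Let $\E\colon\R^d\to\R^k$ be $L$-Lipschitz, and let $N\ge2$. Then the conclusion of Theorem~\ref{thm:general} holds with the last term of \eqref{eq:general} replaced by $Ce^{13\sqrt{\log N}}\sqrt{C_P}\,L|\theta|/N$, for an absolute constant $C$.
\end{corollary}
\begin{proof}
Let $(Z_t)$ be the stationary Langevin diffusion with Dirichlet form $\Ex^\mu|\nabla f|^2$, and let $\mathsf P_t$ be its semigroup. The Lyons--Zheng decomposition \cite{LZ} states that
\[
\E(Z_t)-\E(Z_0)=\tfrac12\big(M_t-\widehat M_t\big).
\]
Here $M$ and $\widehat M$ are continuous martingales started at zero, for the diffusion and for its time reversal, respectively. Each has covariation $2\int_0^tD\E(Z_s)D\E(Z_s)^\top\dd s\le2tL^2I$ at time $t$.

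Condition on $Z_0$ and use facts (a), (b) and (d). The encoder $\E'=\E-\mathsf P_t\E$ then satisfies $\E'(X)\preceq2tL^2I$. So the proof of Theorem~\ref{thm:general} applies to $\E'$.

The Poincar\'e inequality gives $\sigma(\theta\cdot\mathsf P_t\E)^2\le e^{-2t/C_P}C_PL^2|\theta|^2$. With $t=\frac12C_P\log N$, we obtain
\[
\sigma(\Q-\theta\cdot\E')\le\sigma(\Q-\theta\cdot\E)+\sqrt{C_P/N}\,L|\theta|.
\]
The result follows because $\sqrt{2t}\le\sqrt{C_P}\,e^{\sqrt{\log N}}$.
\end{proof}

\section{Optimality and comparison with other techniques}\label{sec:lower}

In this section, an algorithm may be randomized, choose each evaluation point from the previous values, and return any measurable function of what it has seen. It knows both $\mu$ and the encoder.

\subsection{Optimality of the rate}

We reduce the problem to estimating a trace from quadratic forms, whose complexity was studied in \cite{WWZ}.

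\begin{proposition}\label{pro:lower}
For every $N$, let $\mu=\N(0,I_{2N})$. There is a $1$-Lipschitz encoder $\E$ such that every algorithm using $N$ evaluations has mean squared error at least $1/(24N^2)$ for some model $\Q=\theta\cdot\E$ with $|\theta|=1$.
\end{proposition}
\begin{proof}
Let $d=2N$ and $k=d(d+1)/2$. Identify $\R^k$ with the symmetric matrices under the Frobenius norm, and put
\[
\E(x)=\frac{xx^\top}{\sqrt2\,|x|},\qquad\E(0)=0.
\]
Let $u=x/|x|$. The derivative of $\E$ at $x$ sends $u$ to $uu^\top/\sqrt2$, and sends a unit vector $v\perp u$ to $(uv^\top+vu^\top)/\sqrt2$. These images are orthogonal and have norm at most one, so $\E$ is $1$-Lipschitz. By rotation invariance, $q=\gamma\tr\theta$ with $\gamma=\Ex|X|/(\sqrt2d)$. Since $\Var|X|\le1$, we have $\gamma^2\ge(d-1)/(2d^2)$.

Draw $\theta$ uniformly from the unit sphere, and condition on the randomness of the algorithm. We may assume that the matrices $x_nx_n^\top$ of its $N$ queries are linearly independent, since a redundant query can be replaced by an informative one. After orthonormalization, the answers are coordinates of $\theta$ along $N$ adaptively chosen orthonormal vectors.

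Let $\perp$ denote projection onto the orthogonal complement of these vectors. By rotation invariance and induction, the answers are distributed as the first $N$ coordinates of $\theta$. Given the answers, $\theta^\perp$ is uniform on a sphere in the complement. Therefore
\[
\Ex|\theta^\perp|^2=\frac{k-N}k,\qquad\Var[\tr\theta\mid\text{answers}]=\frac{|\theta^\perp|^2\,|I^\perp|^2}{k-N}.
\]

Let $\Pi$ be the orthogonal projection of $\R^d$ onto $\{x_1,\dots,x_N\}^\perp$. It is orthogonal to every $x_nx_n^\top$, so $|I^\perp|^2\ge(\tr\Pi)^2/|\Pi|^2\ge d-N$. The mean squared error, averaged over $\theta$, is thus at least
\[
\gamma^2\,\frac{d-N}k\ge\frac{(d-1)(d-N)}{d^3(d+1)}\ge\frac1{24N^2}.\qedhere
\]
\end{proof}

Hence, for fixed $\epl$, the second term of \eqref{eq:goal} is optimal up to a constant. By Gaussian concentration, the same encoder satisfies \eqref{eq:subgaussian} with $L=1$. So the second term of \eqref{eq:general} is optimal up to the factor $N^{o(1)}$.

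\subsection{Comparison with selection from an independent pool}

Many methods evaluate the model only at points taken from a pool of independent draws. Examples are rejection sampling within strata \cite{GSZ}, regression control variates, and thinning or balancing applied to an independent sample. The next result shows that no analysis of such methods can give the guarantee of Theorem~\ref{thm:gauss} with a pool of polynomial size.

\begin{proposition}\label{pro:pool}
Let $\mu=\N(0,I_d)$, $K\ge N$ and $d\ge36N\log(2K)$. Suppose that an algorithm sees $K$ independent draws from $\mu$, evaluates the model at $N$ of them, and returns $\widetilde q$. For the models $\Q(x)=q+\theta\cdot x$,
\[
\sup_{q\in\R,\ \theta\ne0}\frac{\Ex[(\widetilde q-q)^2]}{|\theta|^2}\ge\frac1{10N}.
\]
\end{proposition}
\begin{proof}
The least singular value of a $d\times N$ standard Gaussian matrix is less than $\sqrt d-\sqrt N-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Take $t^2=2N\log(2K)$, so that $\sqrt N+t\le\sqrt d/2$. By a union bound, with probability at least $1/2$, every set of $N$ points of the pool has Gram matrix $H\ge(d/4)I$.

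Draw $q\sim\N(0,1)$ and $\theta\sim\N(0,I/d)$ independently. Adaptive selection does not change the form of the Gaussian posterior. On the event above, the posterior variance of $q$ is therefore
\[
\big(1+d\,\mathbf 1^\top H^{-1}\mathbf 1\big)^{-1}\ge\frac1{1+4N}.
\]
So the average mean squared error is at least $1/(10N)$, while $\Ex|\theta|^2=1$.
\end{proof}

For the same models, Algorithm~\ref{alg:main} with $\E(x)=x$, $\epl=1$ and $T=K=N$ has mean squared error $\mathcal O(|\theta|^2/N^2)$ in every dimension.

\section{Conclusion}\label{sec:conclusion}

Stratification along an encoder is confined to very few latent variables because it uses a partition. We have shown that a coupling of the sample points has no such limit, provided that the latent vector is subgaussian or that the encoder is Lipschitz under a Poincar\'e inequality. One unbiased equal-weight sample then removes the part of the model explained linearly by the latent variables, up to a term of order $N^{-2+o(1)}$ that does not involve either dimension. For Gaussian inputs and Lipschitz encoders, the construction is explicit and attains the optimal order $N^{-2}$.

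The results have several limitations. We take the encoder as given and do not count the cost of training it. The gain is significant only if the model has a good approximation $\theta\cdot\E$ with $L^2|\theta|^2\ll N\sigma(\Q)^2$. For one smooth latent variable, ordinary stratification is cheaper and can converge faster. Algorithm~\ref{alg:main} has polynomial but substantial overhead, and we have not tested it numerically. The constants in Theorem~\ref{thm:general} make it a statement about rates, with no practical value at realistic budgets.

Two questions remain open. The first is whether the factor $e^{12\sqrt{\log N}}$ can be replaced by a constant, at the price of a fixed factor $1+\epl$ in the first term. The second is whether the sample of Theorem~\ref{thm:general} can be drawn efficiently.

\end{document}
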